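\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{identity}[theorem]{Identity}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Em}{\mathcal{E}_{\mathrm{multi}}}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Stable Equilibria and Cluster Counts\\in Multi-Head Self-Attention}}
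\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-head self-attention with symmetric scores and aligned values increases an interaction energy on the sphere. Pendharkar proved this monotonicity and asked whether every stable equilibrium is a single cluster. We answer the question in terms of the common top eigenspace $L$ of the heads, assuming that the top eigenvalue of each head is dominant. If $\dim L\ge3$, almost every trajectory converges to one cluster in $L$, for any number of tokens, any number of heads and any temperature. The number $3$ is optimal. For heads of equal norm, clustering fails at low temperature whenever $\dim L\le1$, and it can fail when $\dim L=2$, although the single-head flow on the circle always synchronizes.

For $H$ mutually orthogonal projection heads of rank at least three, we count the clusters of stable equilibria, uniformly in the number of tokens. At inverse temperature $\beta\le\sqrt2$ there is one cluster, and only one head remains active. For large $H$ and $\beta\ge\sqrt H+3$ there is exactly one cluster per active head, whereas for $2\log H+2\le\beta\le\sqrt H-2$ there can be more clusters than heads. For fixed $H$ and $\beta\to\infty$, the largest possible ratio of two cluster sizes is $(1+o(1))e^{\beta-1}/\beta$.
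\end{abstract}

\section{Introduction}

\subsection*{Background}

In the model of Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR25}, the tokens of a transformer are $n$ points of $S^{d-1}$ that attract one another through exponential weights. With one head and identity matrices, the long-time behavior is known: for almost every initial configuration, all tokens converge to the same point. For $d\ge3$ this follows from a theorem of Markdahl, Thunberg and Gon\c calves \cite{MTG18}, as observed in \cite{CRMB24}. For $d=2$ it is due to Polyanskiy, Rigollet and Yao \cite{PRY25}.

Pendharkar \cite{Pen26} considered $H$ heads with symmetric score matrices $M_1,\dots,M_H$, each serving also as its own value matrix. The main theorem of that paper says that the sum $\Em$ of the head energies does not decrease along the flow.

\subsection*{The gap between monotonicity and clustering}

A monotone energy does not say where the tokens go. For that one has to know its stable critical points, and \cite[Open Problem~2]{Pen26} asks whether they are all complete clusters.

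The arguments for identity matrices use that the interaction of two tokens depends only on their angle. For general heads a token also interacts nontrivially with itself, through the potential $\sum_h e^{\beta\ip{x}{M_hx}}$. This potential may hold different tokens in different wells against their mutual attraction. Its effect is of relative order $1/n$ for a lone token and of order one for a large group. A description valid for all $n$ must therefore handle clusters of arbitrarily unequal sizes.

\subsection*{This paper}

We strengthen the monotonicity theorem to a description of the limits of the flow. We assume throughout that the top eigenvalue of each $M_h$ exceeds its other eigenvalues in modulus, which is true of every nonzero positive semidefinite matrix. Let $L$ be the intersection of the top eigenspaces.

\medskip\noindent
\textbf{(i) Global clustering (Theorem~\ref{thm:global}).}
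If $\dim L\ge3$, every stable critical point is a complete cluster in $L$. Hence, for all $n,H,\beta$ and almost every initial configuration, the tokens merge and every head energy converges to its global maximum. The matrices need not commute.

\medskip\noindent
\textbf{(ii) Optimality of the dimension (Theorems~\ref{thm:dimone} and~\ref{thm:dimtwo}).}
If the heads have equal norms and $\dim L\le1$, clustering fails on an open set of initial data once $\beta\ge C\log n$. There are also heads of equal norm with $\dim L=2$ for which it fails.

\medskip\noindent
\textbf{(iii) Competition between orthogonal heads (Theorems~\ref{thm:structure} and~\ref{thm:hot}).}
Let the heads be mutually orthogonal projections, as in the per-head theory of \cite{Pen26}, of rank at least three. By (i), each head acting alone would merge all tokens. When they act together, a stable equilibrium has at least as many clusters as active heads. For $\beta\le\sqrt2$ both numbers equal one, so almost every trajectory ends with $H-1$ head energies below their initial values.

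\medskip\noindent
\textbf{(iv) One cluster per head, and the threshold $\sqrt H$ (Theorems~\ref{thm:cold} and~\ref{thm:extra}).}
For the same heads, the number of clusters equals the number of active heads whenever
\[
\beta\ge\max\{\beta_0,\sqrt H+3\},
\]
where $\beta_0$ is an absolute constant. The condition involves neither $n$ nor $d$. For $H\ge256$ the conclusion is false at $\beta=\sqrt H-2$.

\medskip\noindent
\textbf{(v) Cluster sizes (Theorem~\ref{thm:sizes}).}
In the regime of (iv), no two cluster sizes have ratio above $e^{\beta-1}/(\beta-3)$. Conversely, every assignment of the tokens to $q\le\beta$ heads with size ratios at most $e^{\beta-1}/(\beta+8q)$ is realized by a local maximum.

\subsection*{What is new}

\begin{itemize}[leftmargin=2em]
\item \textbf{Almost global convergence with anisotropic heads.} The Hessian bound behind (i) factorizes after two uses of the equilibrium equation. We have not found (i) in the literature even for one non-scalar head.
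\item \textbf{Stable loops without a mask.} The example with $\dim L=2$ uses the heads to create a cycle graph inside a model in which every token attends to every other.
\item \textbf{Cluster counts independent of $n$.} The proof of (iv) combines perturbations of one token with a joint perturbation of all tokens that are not close to a head. This locates the threshold up to an additive constant.
\end{itemize}

\subsection*{Relation to prior work}

The model, its normalized variant and the orthogonality condition come from \cite{Pen26}. Testing the Hessian on projections of constant vectors is the method of \cite{MTG18,CRMB24}, and their theorem already gives (i) for scalar heads $M_h=\lambda_hI_d$. Our loop is modeled on the twisted states of oscillator rings \cite{WSG06}. In \cite{CRMB24} such states are stabilized on the complete graph by changing the kernel; we keep the exponential kernel.

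For one symmetric head, Burger et al.\ \cite{BKKRW25} identified the global maximizers of the energy. When the top eigenvalue is simple, Altafini \cite{Alt25} and Kuehn and Yoon \cite{KY26} gave stability criteria for two antipodal clusters, and \cite{KY26} proves convergence from a one-sided cone. Thus the existence of some stable equilibrium other than a complete cluster was known, and Theorem~\ref{thm:dimone} extends that mechanism to several heads. The equilibria in (iv) and (v) arise differently, since none of the heads involved has such a state by itself.

For several heads, Rodr\'iguez Abella, Silvestre and Tabuada \cite{RST24} prove consensus from a hemisphere with identity value matrices, and Massucco et al.\ \cite{Mas26} develop a time-dependent Wasserstein formulation. Stable clusters under a causal mask are studied in \cite{KPR24,Yi26}.

\subsection*{Organization}

Section~\ref{sec:setup} gives the model, the second variation and the hypotheses. Section~\ref{sec:global} proves global clustering, and Section~\ref{sec:optimal} shows that its hypothesis is optimal. Sections~\ref{sec:orth}--\ref{sec:exist} treat orthogonal heads. Sections~\ref{sec:conclusion} and~\ref{sec:open} summarize and list the cases left open.

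\section{Setup and Notation}\label{sec:setup}

\subsection{Tokens, Energy, and Dynamics}

Fix $n,d\ge2$ and $\beta>0$. For $X=(x_1,\dots,x_n)\in(S^{d-1})^n$ put $s^h_{ij}=\ip{x_i}{M_hx_j}$ and
\[
\E^h=\frac1{2\beta n^2}\sum_{i,j}e^{\beta s^h_{ij}},\qquad
\Em=\sum_{h=1}^H\E^h,\qquad \Phi=n^2\Em .
\]
With $P_x^\perp v=v-\ip vx x$, the flow is
\begin{equation}\label{eq:flow}
\dot x_i=\frac1{nZ_i}P^\perp_{x_i}\sum_{h,j}e^{\beta s^h_{ij}}M_hx_j .
\end{equation}
Here either $Z_i=1$ or $Z_i=\sum_{h,j}e^{\beta s^h_{ij}}$. These are the sphere flow and the normalized flow of \cite{Pen26}, and all our results apply to both. For symmetric $M_h$, equation \eqref{eq:flow} is gradient ascent of $\Phi$ in the analytic metric $\sum_i nZ_i\|\zeta_i\|^2$.

\begin{definition}[Clusters and stability]
The \textbf{clusters} of $X$ are the classes of equal tokens, and $X$ is a \textbf{complete cluster} if there is only one. We call $X$ \textbf{stable} if it is a critical point of $\Phi$ with negative semidefinite Hessian.
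\end{definition}

Our upper bounds on the number of clusters hold for all stable points in this weak sense. Our examples are local maxima. The following standard facts connect both notions to the dynamics.

\begin{lemma}[Analytic gradient flows]\label{lem:standard}
For gradient ascent of a real-analytic function on a compact real-analytic Riemannian manifold:
\begin{enumerate}[label=(\alph*),nosep]
\item every trajectory converges to a critical point \cite{Loj84};
\item for almost every initial point, the Hessian at the limit is negative semidefinite \cite[Lemma~A.1]{GLPR25};
\item every local maximum is Lyapunov stable \cite{AK06}.
\end{enumerate}
\end{lemma}

In particular, a local maximum with $k$ clusters gives an open set of initial data whose limits have at least $k$ clusters.

\subsection{The Second Variation}

We need the variation formulas for slightly more general energies,
\begin{equation}\label{eq:general}
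\tfrac12\sum_{h,i,j}\varphi^h_{ij}(s^h_{ij}),\qquad
\varphi^h_{ij}=\varphi^h_{ji}\in C^2,\quad (\varphi^h_{ij})'>0,\quad(\varphi^h_{ij})''\ge0 .
\end{equation}
The choice $\varphi^h_{ij}(s)=e^{\beta s}/\beta$ gives $\Phi$. Write $A^h_{ij}$ and $B^h_{ij}$ for the first and second derivatives of $\varphi^h_{ij}$ at $s^h_{ij}$.

\begin{identity}[Second variation]\label{id:hess}
Let the $M_h$ be symmetric. A configuration is critical for \eqref{eq:general} if and only if
\begin{equation}\label{eq:crit}
\sum_{h,j}A^h_{ij}M_hx_j=\mu_ix_i\quad\text{for all }i,\qquad\text{where }\mu_i=\sum_{h,j}A^h_{ij}s^h_{ij}.
\end{equation}
At such a point the Hessian, evaluated on tangent vectors $\zeta_i\perp x_i$, is
\begin{equation}\label{eq:hess}
Q(\zeta)=\sum_{h,i,j}\Big[A^h_{ij}\ip{\zeta_i}{M_h\zeta_j}
+\tfrac12B^h_{ij}\big(\ip{\zeta_i}{M_hx_j}+\ip{x_i}{M_h\zeta_j}\big)^2\Big]-\sum_i\mu_i\|\zeta_i\|^2 .
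\end{equation}
\end{identity}

\begin{proof}
Move each $x_i$ along the geodesic with velocity $\zeta_i$, whose acceleration is $-\|\zeta_i\|^2x_i$. Then $\dot s^h_{ij}=\ip{\zeta_i}{M_hx_j}+\ip{x_i}{M_h\zeta_j}$ and $\ddot s^h_{ij}=2\ip{\zeta_i}{M_h\zeta_j}-(\|\zeta_i\|^2+\|\zeta_j\|^2)s^h_{ij}$. Apply the chain rule and the symmetry in $i,j$.
\end{proof}

\subsection{Conditions on Score Matrices}

\begin{condition}[S, V --- Symmetric scores, aligned values]
Each $M_h$ is symmetric and is also the value matrix of head $h$, as in \eqref{eq:flow}.
\end{condition}

\begin{condition}[D --- Dominant top eigenvalue]
For each $h$, $\lambda_h:=\lambda_{\max}(M_h)>-\lambda_{\min}(M_h)$. We set $L_h=\ker(M_h-\lambda_hI)$ and $L=\bigcap_hL_h$. For unit vectors $x,y$ this gives
\begin{equation}\label{eq:dom}
\ip x{M_hy}\le\lambda_h,\qquad\text{with equality if and only if }x=y\in L_h .
\end{equation}
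\end{condition}

\begin{condition}[O --- Orthogonal heads]
$M_hM_k=0$ for $h\ne k$. We write $P_h$ for the orthogonal projection onto $\Img(M_h)$.
\end{condition}

\begin{condition}[U --- Unit heads]
For each $h$, $\lambda_h=1$ and $\dim L_h\ge3$. Orthogonal projections of rank at least three satisfy both D and U.
\end{condition}

\subsection{Standing Assumptions}

Conditions S, V and D are in force from now on. Table~\ref{tab:standing} records the remaining hypotheses. No result assumes any symmetry of the token configuration.

\begin{table}[H]
\centering
\caption{Hypotheses beyond S, V and D.}\label{tab:standing}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Heads}&\textbf{Regime}\\
\midrule
Thm~\ref{thm:global} (global clustering)&$\dim L\ge3$&all $\beta$, all $n$\\
Thm~\ref{thm:dimone} (separated wells)&e.g.\ equal norms, $\dim L\le1$&$\beta\ge C\log n$\\
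Thm~\ref{thm:dimtwo} (stable loop)&an example with $\dim L=2$&$\beta=\sqrt{n/5}$, $n$ large\\
Thm~\ref{thm:structure} (head-wise alignment)&O, U&all $\beta$, all $n$\\
Thm~\ref{thm:hot} (one active head)&O, U&$\beta\le\sqrt2$, all $n$\\
Thm~\ref{thm:cold} (one cluster per head)&O, U&$\beta\ge\beta_1(H)$, all $n$\\
Thm~\ref{thm:sizes} (cluster sizes)&O, U&$\beta$ large, all $n$\\
Thm~\ref{thm:extra} (an extra cluster)&O, U&$2\log H+2\le\beta\le\sqrt H-2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Global Clustering}\label{sec:global}

\begin{theorem}[Global Clustering]\label{thm:global}
\emph{(Requires: $\dim L\ge3$; any $n$, $H$ and $\beta$.)}
The stable points of $\Em$ are exactly the complete clusters $x_1=\dots=x_n\in L$. The same holds for every energy of the form \eqref{eq:general}, including the case $n=1$. For almost every initial configuration, the flow \eqref{eq:flow} converges to such a cluster, and each $\E^h$ converges to its global maximum $e^{\beta\lambda_h}/(2\beta)$.
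\end{theorem}

\begin{proof}
By \eqref{eq:dom}, a complete cluster in $L$ maximizes every term of the energy, so it is stable. Conversely, let $X$ be stable.

\textbf{Step 1: Push all tokens toward one vector of $L$.}
Fix a unit vector $\omega\in L$, and put $z_i=\ip\omega{x_i}$ and $\zeta_i=\omega-z_ix_i$. Since $M_h\omega=\lambda_h\omega$,
\[
\ip{\zeta_i}{M_h\zeta_j}=\lambda_h(1-z_i^2-z_j^2)+z_iz_js^h_{ij},\qquad\|\zeta_i\|^2=1-z_i^2 .
\]
Dropping the nonnegative terms with $B^h_{ij}$ from \eqref{eq:hess} gives
\begin{equation}\label{eq:push}
Q(\zeta)\ge\sum_{h,i,j}A^h_{ij}\big[\lambda_h(1-z_i^2-z_j^2)+(z_iz_j-1)s^h_{ij}\big]+\sum_i\mu_iz_i^2 .
\end{equation}

\textbf{Step 2: Factorize.}
The definition of $\mu_i$, and the inner product of \eqref{eq:crit} with $z_i\omega$, give respectively
\[
2\sum_i\mu_iz_i^2=\sum_{h,i,j}A^h_{ij}s^h_{ij}(z_i^2+z_j^2),\qquad
\sum_i\mu_iz_i^2=\sum_{h,i,j}A^h_{ij}\lambda_hz_iz_j .
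\]
Subtract the second identity from the first and insert the result in \eqref{eq:push}:
\begin{equation}\label{eq:factor}
0\ge Q(\zeta)\ge\sum_{h,i,j}A^h_{ij}(\lambda_h-s^h_{ij})(1-z_i^2-z_j^2-z_iz_j).
\end{equation}

\textbf{Step 3: Sum over a basis of $L$.}
Let $\Pi$ be the orthogonal projection onto $L$. Summing \eqref{eq:factor} over an orthonormal basis of $L$,
\[
0\ge\sum_{h,i,j}A^h_{ij}(\lambda_h-s^h_{ij})\big(\dim L-\|\Pi x_i\|^2-\|\Pi x_j\|^2-\ip{\Pi x_i}{\Pi x_j}\big).
\]
As $\dim L\ge3$, every summand is nonnegative, so every summand vanishes. Take $i=j$. Either $\|\Pi x_i\|=1$, or $s^h_{ii}=\lambda_h$ for all $h$; in both cases $x_i\in L$. The summand for $i\neq j$ then gives $(1-\gamma)(\dim L-2-\gamma)=0$ with $\gamma=\ip{x_i}{x_j}$, so $\gamma=1$. The statement about the flow follows from Lemma~\ref{lem:standard}.
\end{proof}

\section{Optimality of the Dimension Three}\label{sec:optimal}

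In both constructions we find a compact set $K$ that contains no complete cluster and on which $\Phi$ is not maximized at the boundary. A maximizer on $K$ is then a local maximum with at least two clusters.

\subsection{Dimension at Most One}

Let $\lambda=\max_h\lambda_h$ and $\mathcal H=\{h:\lambda_h=\lambda\}$. For $I\subseteq\mathcal H$ put $L_I=\bigcap_{h\in I}L_h$. If the heads have equal norms, then $L_{\mathcal H}=L$.

\begin{theorem}[Separated Wells]\label{thm:dimone}
\emph{(Requires: $\dim L_{\mathcal H}\le1$.)}
There is a constant $C$, depending only on the matrices, such that for all $n\ge2$ and $\beta\ge C\log n$ the energy has a local maximum that is not a complete cluster.
\end{theorem}

\begin{proof}
\textbf{Step 1: Two wells.}
If $L_{\mathcal H}$ is spanned by a unit vector $\omega$, put $I_1=I_2=\mathcal H$, $\Sigma_1=\{\omega\}$ and $\Sigma_2=\{-\omega\}$. If $L_{\mathcal H}=0$, choose $I_1\subsetneq\mathcal H$ maximal subject to $L_{I_1}\ne0$, and another such maximal set $I_2$ containing an index outside $I_1$. Let $\Sigma_a$ be the unit sphere of $L_{I_a}$. In both cases $\Sigma_1$ and $\Sigma_2$ are disjoint, and $\Sigma_a$ misses $L_h$ for $h\in\mathcal H\setminus I_a$. Choose closed neighborhoods $U_a\supset\Sigma_a$ in $S^{d-1}$ with the same two properties, and let $K=U_1\times U_2^{n-1}$.

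\textbf{Step 2: Count the leading terms.}
Call $(h,i,j)$ leading if $i$ and $j$ are assigned to the same $U_a$ and $h\in I_a$. Let $N$ be the number of leading triples. By \eqref{eq:dom} and compactness there is $c>0$, independent of $n$, such that all other triples have $s^h_{ij}\le\lambda-c$ on $K$. Since $\partial U_a$ misses $L_{I_a}$, after decreasing $c$ we also find, at each point of $\partial K$, a leading triple with $s^h_{ii}\le\lambda-c$. Hence
\[
\sum_{h,i,j}e^{\beta(s^h_{ij}-\lambda)}\le N-1+Hn^2e^{-c\beta}\qquad\text{on }\partial K .
\]
The same sum is at least $N$ when $x_1\in\Sigma_1$ and $x_2=\dots=x_n\in\Sigma_2$. It therefore suffices that $c\beta>\log(Hn^2)$.
\end{proof}

\subsection{Dimension Two}

For $H=1$ and $M_1=I_2$, almost every trajectory clusters at every $\beta>0$ \cite{PRY25}. This does not extend to general heads with $\dim L=2$.

\begin{theorem}[Stable Loop]\label{thm:dimtwo}
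\emph{(An example with $\dim L=2$ and $\lambda_h=1$ for all $h$.)}
For every sufficiently large $N$, with $n=H=5N$, $d=n+2$ and $\beta=\sqrt N$, there are such heads for which the energy has a local maximum that is not a complete cluster.
\end{theorem}

\begin{proof}
The tokens will form a closed chain, with head $h$ coupling tokens $h$ and $h+1$. We first find the shape of the chain.

\textbf{Step 1: A stable pentagon.}
Write points of $S^2$ as $y=(z,w)\in\R^2\times\R$, and consider
\[
J(y_0,\dots,y_4)=\sum_{a\in\Z/5\Z}\big[\dist(y_a,y_{a+1})^2+\kappa w_a^2\big],
\]
where $\dist$ is geodesic distance. Use coordinates $z_a=\sqrt{1-p_a}\,(\cos\theta_a,\sin\theta_a)$ and $w_a=\sqrt{p_a}$. Then $\dist(y_a,y_{a+1})^2=g(t_a)$, where $t_a=1-\ip{y_a}{y_{a+1}}$ and $g(t)=\arccos^2(1-t)$. Both $g'$ and $g''$ are positive on $(0,2)$.

Let $\Delta=2\pi/5$. Vary $(p_a,\theta_a)$ linearly from the regular pentagon $p_a=p$, $\theta_a=a\Delta$, and put $\eta_a=\dot\theta_{a+1}-\dot\theta_a$, so that $\sum_a\eta_a=0$. Differentiation gives
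\begin{align*}
\dot t_a&=-\tfrac12(1-\cos\Delta)(\dot p_a+\dot p_{a+1})+(1-p)\eta_a\sin\Delta,\\
\ddot t_a&=\Big(\frac1{4p}+\frac{\cos\Delta}{4(1-p)}\Big)(\dot p_a-\dot p_{a+1})^2
-(\dot p_a+\dot p_{a+1})\eta_a\sin\Delta+(1-p)\eta_a^2\cos\Delta .
\end{align*}
With $g',g''$ evaluated at the common value of the $t_a$, the pentagon is critical for $\kappa=g'\cdot(1-\cos\Delta)>0$, and $\ddot J=g'\sum\ddot t_a+g''\sum\dot t_a^2$.

Because $\sum\eta_a=0$, the sum of the mixed terms is unchanged when a constant is subtracted from all $\dot p_a$. It is therefore bounded by an absolute constant times $(\sum(\dot p_a-\dot p_{a+1})^2)^{1/2}(\sum\eta_a^2)^{1/2}$. Since $\cos\Delta>0$, we can fix $p>0$ so small that $\sum\ddot t_a>0$ unless $\eta=0$ and $\dot p_a$ is constant. In that remaining case $\ddot t_a=0$, and $\dot t_a\neq0$ unless $\dot p=0$. Thus $\ddot J>0$ except along rotations of $\R^2$. If $J_*$ is the value at the pentagon, then $J\ge J_*$ near its rotation orbit, with equality only on the orbit.

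Let $\gamma_*:\R/5\Z\to S^2$ run along the geodesic sides at constant speed, with $\gamma_*(a)=y_a$. Its last coordinate is at least $\sqrt p$ everywhere.

\textbf{Step 2: The heads.}
Write $\R^d=\R^2\oplus\R^n$, let $\Pi$ project onto $\R^2$, and let $(b_i)_{i\in\Z/n\Z}$ be the standard basis of $\R^n$. Define
\[
M_h=\Pi+\alpha_h(b_hb_{h+1}^\top+b_{h+1}b_h^\top),\qquad
\alpha_h=\begin{cases}1-\kappa/(2N)&\text{if }N\mid h,\\1-N^{-3}&\text{otherwise.}\end{cases}
\]
For large $N$ we have $0<\alpha_h<1$, so Condition D holds with $\lambda_h=1$ and $L_h=\R^2$. Put
\[
\varepsilon_h=1-s^h_{h,h+1}\ge0,\qquad\Gamma(X)=\sum_h\varepsilon_h .
\]
Define $X^*$ by $x_i^*=z_i^*+w_i^*b_i$, where $(z_i^*,w_i^*)=\gamma_*(i/N)$. For any $X$ put $w_i=\|x_i-\Pi x_i\|$ and $\hat x_i=(\Pi x_i,w_i)\in S^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:edge}
\varepsilon_h\ge\tfrac12\|\hat x_h-\hat x_{h+1}\|^2+(1-\alpha_h)w_hw_{h+1},
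\end{equation}
with equality at $X^*$. Hence $2N\Gamma(X^*)\to J_*$ as $N\to\infty$.

Let $K$ consist of the configurations within distance $\delta$ of the rotation orbit of $X^*$, in the metric $\max_i\|x_i-x_i'\|$. Here $\delta<\sqrt p/4$ is fixed, and small enough for the conclusion of Step~1 to hold within distance $\delta$ of the pentagon orbit. On $K$,
\begin{equation}\label{eq:private}
\ip{x_i}{b_i}\ge\tfrac34\sqrt p,\qquad|\ip{x_i}{b_j}|\le\tfrac14\sqrt p\quad(j\ne i).
\end{equation}
In particular, all tokens are distinct.

\textbf{Step 3: A barrier at $\partial K$.}
We claim that $2N\Gamma\ge J_*+c$ on $\partial K$, for some $c>0$ and all large $N$. Otherwise, along a subsequence, there are $X\in\partial K$ with $2N\Gamma(X)\le J_*+o(1)$. Then $\max_h\varepsilon_h=O(1/N)$. Let $\gamma_N$ be the piecewise geodesic loop with $\gamma_N(i/N)=\hat x_i$. Its steps have length $o(1)$, so \eqref{eq:edge} gives
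\[
\int_0^5\|\gamma_N'\|^2+\kappa\sum_{a=0}^4w_{aN}^2\le J_*+o(1).
\]
A subsequence converges uniformly, and weakly in $H^1$, to a loop $\gamma$ that satisfies the same bound without the $o(1)$. Now $\int_a^{a+1}\|\gamma'\|^2\ge\dist(\gamma(a),\gamma(a+1))^2$, with equality only for a minimizing geodesic of constant speed. The five points $\gamma(a)$ are within $\delta$ of the pentagon orbit, because $x\mapsto\hat x$ is $1$-Lipschitz. By Step~1, $\gamma$ is a rotation of $\gamma_*$.

Moreover, $\|M_hx_i\|\ge1-\varepsilon_h$ for $h=i-1$ and $h=i$. So $x_i$ is within $o(1)$ of both coordinate subspaces $\Img(M_{i-1})$ and $\Img(M_i)$, hence of their intersection $\R^2\oplus\R b_i$. With \eqref{eq:private}, this gives $x_i=\Pi x_i+w_ib_i+o(1)$ uniformly in $i$. The distance from $X$ to the orbit of $X^*$ therefore tends to zero, contradicting $X\in\partial K$.

\textbf{Step 4: The remaining interactions are negligible.}
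Let $X\in K$. If $i\notin\{h,h+1\}$, then $\|M_hx_i\|^2\le1-\ip{x_i}{b_i}^2$. If $i\in\{h,h+1\}$, then $s^h_{ii}\le1-(|\ip{x_i}{b_h}|-|\ip{x_i}{b_{h+1}}|)^2$. By \eqref{eq:private}, there is $c'>0$ with $s^h_{ij}\le1-c'$ whenever $\{i,j\}\ne\{h,h+1\}$. Thus, with $\beta=\sqrt N$,
\[
n-\beta e^{-\beta}\Phi(X)=\sum_h(1-e^{-\beta\varepsilon_h})+O\big(N^3e^{-c'\sqrt N}\big).
\]
The sum lies between $1-e^{-\beta\Gamma}$ and $\beta\Gamma$. The left side is therefore at most $(J_*+o(1))/(2\sqrt N)$ at $X^*$, and at least $(J_*+c+o(1))/(2\sqrt N)$ on $\partial K$. So $\Phi(X^*)>\max_{\partial K}\Phi$ for large $N$.
\end{proof}

\section{Competition Between Orthogonal Heads}\label{sec:orth}

From here on we assume Conditions O and U. Head $h$ is \textbf{active} at $X$ if $P_hx_i\ne0$ for some $i$. The number of active heads is denoted by $q$.

\subsection{Reduction to Radial Coordinates}

\begin{theorem}[Head-Wise Alignment]\label{thm:structure}
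\emph{(Requires: Conditions O, U; any $n$ and $\beta$.)}
Let $X$ be stable. Then $q\ge1$, and there are unit vectors $\omega_h\in L_h$ such that
\begin{equation}\label{eq:aligned}
x_i=\sum_{h\ \mathrm{active}}r_{ih}\,\omega_h,\qquad r_{ih}>0\ \text{ for all $i$ and all active $h$.}
\end{equation}
Moreover, $X$ has at least $q$ clusters.
\end{theorem}

\begin{proof}
\textbf{Step 1: Directions.}
If no head is active, then all $\mu_i$ vanish, and $\zeta_i=\omega$ for a unit vector $\omega\in L_1$ gives $Q=n^2>0$. So $q\ge1$. Fix an active $h$ and put $r_{ih}=\|P_hx_i\|$. For the tokens with $r_{ih}>0$, write $P_hx_i=r_{ih}y_i$ and vary only the unit vectors $y_i\in\Img(M_h)$. Up to a constant, $\Phi$ becomes a one-head energy \eqref{eq:general} on $\Img(M_h)$, with $\varphi_{ij}(s)=e^{\beta r_{ih}r_{jh}s}/\beta$. Stability passes to this restriction. By Theorem~\ref{thm:global}, all the $y_i$ equal one vector $\omega_h\in L_h$.

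\textbf{Step 2: Positivity.}
For active $h$ define
\begin{equation}\label{eq:F}
F_h(r)=\sum_jr_{jh}e^{\beta rr_{jh}}>0 .
\end{equation}
Equation \eqref{eq:crit} reads $\mu_ix_i=\sum_hF_h(r_{ih})\omega_h$. Hence
\begin{equation}\label{eq:radial}
\mu_ir_{ih}=F_h(r_{ih}),
\end{equation}
so $\mu_i>0$ and $r_{ih}>0$, and \eqref{eq:aligned} follows.

\textbf{Step 3: Counting.}
Take $\zeta_i=\sum_ha_{ih}r_{ih}\omega_h$, which is tangent when $\sum_ha_{ih}r_{ih}^2=0$. Here $s^h_{ij}=r_{ih}r_{jh}$, and \eqref{eq:radial} gives $\mu_ir_{ih}^2=\sum_js^h_{ij}e^{\beta s^h_{ij}}$. So \eqref{eq:hess} becomes $Q=\sum_hQ_h$, with
\begin{equation}\label{eq:Qh}
Q_h=\tfrac12\sum_{i,j}s^h_{ij}e^{\beta s^h_{ij}}\big[\beta s^h_{ij}(a_{ih}+a_{jh})^2-(a_{ih}-a_{jh})^2\big].
\end{equation}
If there were fewer than $q$ clusters, the linear system $\sum_ha_hr_{ih}^2=0$ $(1\le i\le n)$ would have a nonzero solution. Taking $a_{ih}=a_h$ would give $Q>0$.
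\end{proof}

If $q=1$, then \eqref{eq:aligned} is a complete cluster. For $q\ge2$ we study the functions $F_h$ of a given stable point; sums over heads now run over active heads only. Put
\[
u_h=F_h'/F_h,\qquad m_h(r)=ru_h(r),\qquad G_h(r)=F_h(r)/r .
\]
The number $u_h(r)/\beta$ is the mean of the $r_{jh}\in(0,1]$ under weights proportional to $r_{jh}e^{\beta rr_{jh}}$, and $u_h'(r)/\beta^2$ is their variance. Therefore
\begin{equation}\label{eq:basic}
0<u_h\le\beta,\qquad0\le u_h'\le\beta^2/4,\qquad\frac{d\log G_h}{d\log r}=m_h-1,
\end{equation}
and $m_h$ is increasing.

\subsection{High Temperature}

\begin{theorem}[One Active Head]\label{thm:hot}
\emph{(Requires: Conditions O, U; $\beta\le\sqrt2$; any $n$ and $H$.)}
Every stable point is a complete cluster contained in one of the spaces $L_h$.
\end{theorem}

\begin{proof}
Suppose $q\ge2$. By Theorem~\ref{thm:structure} there are two distinct tokens. Denote their radial coordinates by $(x_h)$ and $(y_h)$, ordered so that their multipliers satisfy $t:=\log(\mu_y/\mu_x)\ge0$. By \eqref{eq:radial}, $t=\log G_h(y_h)-\log G_h(x_h)$ for every $h$.

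\textbf{Step 1: A coordinate that grows.}
Choose $h$ with $y_h>x_h$. Since $u_h\le\beta$,
\begin{equation}\label{eq:hot1}
0\le t\le\beta(y_h-x_h)-\log(y_h/x_h).
\end{equation}
The function $\beta r-\log r$ is strictly decreasing on $(0,1/\beta]$, so $y_h>1/\beta$. Put $\bar x=\sqrt{1-x_h^2}$ and $\bar y=\sqrt{1-y_h^2}$. Then $0<\bar y<\bar x$, and $\beta\bar y\le1$ because $\beta^2\le2$.

\textbf{Step 2: A coordinate that shrinks.}
Some $k\ne h$ has $R:=x_k/y_k\ge\bar x/\bar y>1$. Using $u_k\le\beta$ and $x_k\le\bar x$, we get $t\ge\log R-\beta\bar x(1-1/R)$. This expression increases in $R$ for $R\ge\beta\bar x$, and $\bar x/\bar y\ge\beta\bar x$. Hence
\begin{equation}\label{eq:hot2}
t\ge\log(\bar x/\bar y)-\beta(\bar x-\bar y).
\end{equation}

\textbf{Step 3: Compare.}
Let $\psi(r)=\log(r/\bar r)-\beta(r-\bar r)$, where $\bar r=\sqrt{1-r^2}$. Inequalities \eqref{eq:hot1} and \eqref{eq:hot2} give $\psi(y_h)\le\psi(x_h)$. But
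\[
\bar r\,\psi'(r)=\frac1{r\bar r}-\beta(r+\bar r)\ge2-\sqrt2\,\beta\ge0,
\]
and the first inequality is strict unless $r=\bar r$. So $\psi$ is strictly increasing, a contradiction.
\end{proof}

\begin{corollary}[Generic failure of per-head monotonicity]\label{cor:perhead}
\emph{(Requires: Conditions O, U; $M_h\succeq0$; $\beta\le\sqrt2$.)}
For almost every initial configuration, all heads but one satisfy
\[
\lim_{t\to\infty}\E^h(X(t))=\frac1{2\beta}<\E^h(X(0)).
\]
\end{corollary}

\begin{proof}
The limit is given by Lemma~\ref{lem:standard} and Theorem~\ref{thm:hot}. For the inequality, use $\sum_{i,j}s^h_{ij}\ge0$ and $e^{\beta s}>1+\beta s$ for $s\ne0$. Initially $s^h_{11}\ne0$ outside a null set.
\end{proof}

\begin{remark}[Radial Dominance]
In \cite{Pen26} the individual head energies are shown to be monotone for as long as a condition called Radial Dominance holds. In the setting of Corollary~\ref{cor:perhead} with $H\ge2$, no condition can extend this to all times on a set of initial data of positive measure.
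\end{remark}

\section{One Cluster per Head at Low Temperature}\label{sec:cold}

\subsection{Two Stability Inequalities}

\begin{lemma}[Individual and collective stability]\label{lem:tests}
\emph{(Requires: Conditions O, U; $X$ stable with $q\ge2$.)}
\begin{enumerate}[label=(\alph*)]
\item For every token $i$ and every nonzero $(v_h)$ with $\sum_hr_{ih}v_h=0$, we have $\sum_h(m_h(r_{ih})-1)v_h^2<0$. In particular,
\begin{equation}\label{eq:single}
m_h(r_{ih})\le\frac1{1-r_{ih}^2}.
\end{equation}
\item Fix an active head $h$, and write $s_{ij}=r_{ih}r_{jh}$ and $\tau_i=r_{ih}^2/(1-r_{ih}^2)$. For every set $T$ of tokens,
\begin{equation}\label{eq:collective}
\sum_{i,j\in T}s_{ij}e^{\beta s_{ij}}(4\beta s_{ij}-\tau_i-\tau_j)
+2\sum_{i\in T,\,j\notin T}s_{ij}e^{\beta s_{ij}}(\beta s_{ij}-1-\tau_i)\le0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In the variables $v_{ik}=a_{ik}r_{ik}$, the form \eqref{eq:Qh} is
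\begin{equation}\label{eq:Qv}
Q_k=\sum_{i,j}(1+\beta s^k_{ij})e^{\beta s^k_{ij}}v_{ik}v_{jk}+\sum_i\mu_i\big(m_k(r_{ik})-1\big)v_{ik}^2 .
\end{equation}
Moving one token gives the first assertion of (a). The choice $v_h=r_{ih}$ and $v_k=-\tau_ir_{ik}$ for $k\neq h$, together with $m_k\ge0$, gives $m_h(r_{ih})-1\le\tau_i$. This is \eqref{eq:single}.

For (b), make the same choice for every $i\in T$ and keep the other tokens fixed. The first sum in \eqref{eq:Qv} is nonnegative, since its kernel is a power series in $r_{ik}r_{jk}$ with nonnegative coefficients. Hence
\[
\sum_{k\ne h}Q_k\ge-\sum_{i\in T}\mu_i\tau_i^2(1-r_{ih}^2)=-\sum_{i\in T}\tau_i\sum_js_{ij}e^{\beta s_{ij}} .
\]
Add $Q_h$ in the form \eqref{eq:Qh}, with $a_{ih}$ the indicator of $T$, and multiply by two.
\end{proof}

\subsection{The Cluster Count}

For a configuration of the form \eqref{eq:aligned}, let $T_h=\{i:r_{ih}^2>1/2\}$ be the set of tokens \textbf{committed} to head $h$. Let $T_0$ be the set of tokens committed to no head.

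\begin{theorem}[One Cluster per Head]\label{thm:cold}
\emph{(Requires: Conditions O, U; $H\ge2$; any $n$ and $d$.)}
There is an absolute constant $\beta_0$ such that the following holds whenever
\[
\beta\ge\beta_1(H):=\min\Big\{\max\{\beta_0,\sqrt H+3\},\ H(6+3\log H)\Big\}.
\]
The clusters of a stable point are exactly the sets $T_h$ with $h$ active. In particular, there are $q\le H$ of them. A token in $T_h$ satisfies $r_{ih}^2\ge1-2/(\beta-1)$, and $r_{ik}<1/(\beta-3)$ for $k\ne h$.
\end{theorem}

\begin{proof}
We may assume $q\ge2$ and $\beta_0\ge16$. Both terms of the minimum are then at least $\max\{16,\sqrt H+3\}$. The quantity to control is $\sigma=\sum_i1/\mu_i$. Steps 2 and 3 prove that
\begin{equation}\label{eq:sigma}
\sigma\le e^{-2}/\beta .
\end{equation}
Step 4 deduces that $T_0$ is empty, and Step 5 shows that each $T_h$ is one cluster.

\textbf{Step 1: Comparison of coordinates.}
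Put $c_h=F_h(0)=\sum_jr_{jh}$, $\bar c=(\sum_hc_h^2)^{1/2}$ and $\xi_h=c_h/\bar c$. As $u_h$ is nondecreasing, $F_h(r)\le c_he^{m_h(r)}$. For $i\notin T_h$, \eqref{eq:single} gives $m_h(r_{ih})\le2$, so
\begin{equation}\label{eq:comp}
c_h\le\mu_ir_{ih}\le e^2c_h\qquad(i\notin T_h).
\end{equation}
The lower bound holds for all $i$. Squaring and summing over $h$ gives $\mu_i\ge\bar c$ for all $i$, and $\mu_i\le e^2\bar c$ for $i\in T_0$. Therefore
\begin{equation}\label{eq:xi}
r_{ih}\le e^2\xi_h\quad(i\notin T_h),\qquad r_{ih}\ge e^{-2}\xi_h\quad(i\in T_0).
\end{equation}

\textbf{Step 2: Proof of \eqref{eq:sigma} when $\beta\ge H(6+3\log H)$.}
Assign each token to a head in which its coordinate is at least $H^{-1/2}$. If $i$ is one of $N$ tokens assigned to $h$, then $\mu_i\ge F_h(r_{ih})\ge NH^{-1/2}e^{\beta/H}$. So $\sigma\le H^{3/2}e^{-\beta/H}$. Since $\beta e^{-\beta/H}$ decreases for $\beta\ge H$,
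\[
e^2\beta\sigma\le e^{-4}(6+3\log H)H^{-1/2}\le6e^{-4}<1 .
\]

\textbf{Step 3: Proof of \eqref{eq:sigma} when $\beta\ge\max\{\beta_0,\sqrt H+3\}$.}
All constants in this step are absolute, and $\beta_0$ is taken large in terms of them. Split $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ is the sum over $T_0$. For $i\in T_h$ we have $\mu_i\ge|T_h|e^{\beta/2}/\sqrt2$. Since $H\le\beta^2$,
\[
\sigma_1\le\sqrt2\,\beta^2e^{-\beta/2}.
\]
It thus suffices to show $\sigma_0\le\beta^{-2}$. Suppose $\sigma_0>\beta^{-2}$. We claim that for every active $h$,
\begin{equation}\label{eq:average}
\frac1{|T_0|}\sum_{i\in T_0}r_{ih}^2<\frac1{(\beta-3)^2}.
\end{equation}
Summing over $h$ then gives $1<H/(\beta-3)^2$, a contradiction.

If $\xi_h<e^{-2}/\beta$, the claim follows from \eqref{eq:xi}. Assume $\xi_h\ge e^{-2}/\beta$, and write $r_i=r_{ih}$ and $R=\sum_{i\in T_0}r_i$. By \eqref{eq:comp}, $R\ge\sigma_0c_h$. Apply \eqref{eq:collective} with $T=T_0$.

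\emph{Pairs within $T_0$.} By \eqref{eq:xi}, $s_{ij}\ge e^{-4}\xi_h^2$ and $\tau_i\le2e^4\xi_h^2$. For large $\beta$ these pairs contribute at least
\[
e^{-4}\beta\xi_h^2R^2\ge e^{-8}\beta^{-3}Rc_h .
\]

\emph{Pairs with $j\notin T_0\cup T_h$.} We have $\tau_i\le1$ and $e^y(y-2)\ge-e$. By \eqref{eq:comp}, these pairs contribute at least $-2e^3\sigma_1Rc_h$.

The sum of the two contributions is positive for large $\beta$. So the remaining pairs contribute a negative amount, and there is $j\in T_h$ with
\begin{equation}\label{eq:negative}
\sum_{i\in T_0}y_ie^{y_i}(y_i-1-\tau_i)<0,\qquad y_i=\beta r_ir_j .
\end{equation}

\emph{The token $j$ is close to $\omega_h$.} By \eqref{eq:negative}, some $y_i$ is less than $2$. With $r_j>1/\sqrt2$ and \eqref{eq:xi}, this gives $\xi_h\le C/\beta$, and $r_l\le C/\beta$ for all $l\notin T_h$. The tokens outside $T_h$ therefore contribute at most $e^Cc_h\le Ce^C\bar c/\beta$ to the sum defining $F_h(r_j)$. The whole sum is $\mu_jr_j\ge\bar c/\sqrt2$, so at least half of it comes from $T_h$. Hence $u_h(r_j)\ge\beta/(2\sqrt2)$ and $m_h(r_j)\ge\beta/4$. By \eqref{eq:single}, $r_j^2\ge1-4/\beta$.

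\emph{Averaging.} Let $b=1+\max_{i\in T_0}\tau_i=1+O(\beta^{-2})$. The function $ye^y/(y+b)$ is increasing on $[0,\infty)$, so
\[
ye^y(y-b)\ge\tfrac12e^b(y^2-b^2)\qquad(y\ge0).
\]
By \eqref{eq:negative}, the average of $y_i^2$ over $T_0$ is less than $b^2$. The average of $r_i^2$ is thus less than $b^2/(\beta^2-4\beta)$, which is less than $(\beta-3)^{-2}$ for large $\beta$. This proves \eqref{eq:average}.

\textbf{Step 4: Every token is committed.}
By \eqref{eq:comp} and \eqref{eq:sigma},
\begin{equation}\label{eq:mass}
\sum_{j\notin T_h}r_{jh}\le c_h/\beta .
\end{equation}
So $T_h$ is nonempty for every active $h$. With $\rho_h=\min_{j\in T_h}r_{jh}$, we get
\[
u_h(r)\ge u_h(0)=\frac\beta{c_h}\sum_jr_{jh}^2\ge(\beta-1)\rho_h\qquad(r\ge0).
\]
Now \eqref{eq:single} gives $(\beta-1)\rho_h^2(1-\rho_h^2)\le1$. Since $\rho_h^2>1/2$,
\begin{equation}\label{eq:rho}
(\beta-1)\rho_h^2\ge\beta-3 .
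\end{equation}
In particular $\rho_h^2\ge13/15$, so $(\beta-1)(1-\rho_h)\le1/(\rho_h^2(1+\rho_h))\le1$, and hence $u_h\ge\beta-2$.

Let $r=r_{ih}$ with $i\notin T_h$. By \eqref{eq:single}, $1/r\ge(\beta-2)(1-r^2)$. This gives first $r\le2/(\beta-2)$, and then
\[
1/r\ge\beta-2-4/(\beta-2)>\beta-3 .
\]
A token in $T_0$ would have squared norm less than $H/(\beta-3)^2\le1$. So $T_0$ is empty.

\textbf{Step 5: Each $T_h$ is one cluster.}
Let $(x_k)$ and $(y_k)$ be the radial coordinates of two tokens of $T_h$, with multipliers $\mu_x\le\mu_y$. On $[\rho_h,1]$ we have $m_h\ge\beta-3>1$, so $G_h$ is strictly increasing there. For $k\ne h$, Lemma~\ref{lem:tests}(a) with $v$ supported on $\{h,k\}$ gives $m_k(x_k)<1$ and $m_k(y_k)<1$. So $m_k<1$, and $G_k$ is strictly decreasing, on $(0,\max\{x_k,y_k\}]$. If $\mu_x=\mu_y$, the two tokens coincide by \eqref{eq:radial}.

Suppose $\mu_x<\mu_y$. For $t\in[\log\mu_x,\log\mu_y]$ and each active $k$, let $r_k(t)$ be the solution of $G_k(r)=e^t$ between $x_k$ and $y_k$. By \eqref{eq:basic}, $r_k'=r_k/(m_k-1)$, where $m_k$ is evaluated at $r_k(t)$. Thus
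\[
\frac12\frac d{dt}\sum_kr_k^2=A-B,\qquad A=\frac{r_h^2}{m_h-1},\qquad B=\sum_{k\ne h}\frac{r_k^2}{1-m_k}.
\]
At the left endpoint, Lemma~\ref{lem:tests}(a) with $v_k=r_k/(1-m_k)$ for $k\neq h$ and $v_h=-B/r_h$ gives $B^2/A-B<0$, that is, $A>B$. For $k\ne h$ we have $(\log r_k)'\le-1$, and $m_k$ decreases with $t$. So $(\log B)'\le-2$. On the other hand, by \eqref{eq:basic} and $\beta\ge16$,
\[
(\log A)'=\frac2{m_h-1}-\frac{m_h+r_h^2u_h'(r_h)}{(m_h-1)^2}\ge-\frac{\beta+\beta^2/4}{(\beta-4)^2}>-2 .
\]
Hence $A>B$ on the whole interval, and $\sum_kr_k^2$ is strictly increasing. This is impossible, because the sum equals $1$ at both endpoints.
\end{proof}

\begin{remark}[The two ranges]
We have not optimized $\beta_0$, and the value produced by Step~3 is very large. The bound $H(6+3\log H)$ is included because it is explicit. For two heads it covers all $\beta\ge17$.
\end{remark}

\section{Cluster Sizes and Sharpness of the Threshold}\label{sec:exist}

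We construct local maxima in radial coordinates and then lift them. For a nonempty set $I$ of heads, let
\[
\Psi(r)=\frac1{2\beta}\sum_{h\in I}\sum_{i,j}e^{\beta r_{ih}r_{jh}},\qquad r_{ih}\ge0,\quad\sum_{h\in I}r_{ih}^2=1 .
\]
With $F_h$ and $G_h$ defined from $r$ as before, $\partial\Psi/\partial(r_{ih}^2)=G_h(r_{ih})/2$. When $F_h(0)>0$ we set $G_h(0)=+\infty$. This gives a \textbf{transfer rule}: if $G_k(r_{ik})<G_l(r_{il})$, then moving a small amount from $r_{ik}^2$ to $r_{il}^2$ increases $\Psi$.

\begin{lemma}[Lifting]\label{lem:lift}
\emph{(Requires: Conditions O, U.)}
Let $r$ be a local maximum of $\Psi$ with positive entries, and let $\omega_h\in L_h$ be unit vectors. Then $x_i=\sum_{h\in I}r_{ih}\omega_h$ defines a local maximum $X$ of $\Phi$.
\end{lemma}

\begin{proof}
Let $W=\bigoplus_{h\in I}\Img(M_h)$. We have $\ip{y}{M_hy'}\le\|P_hy\|\|P_hy'\|$, with equality for the tokens of $X$. So $X$ is a local maximum among configurations in $W$. The Lagrange condition for $\Psi$ is \eqref{eq:radial}, so $X$ is critical for $\Phi$. It also gives $r_{ih}>\mu_i^{-1}\sum_jr_{jh}$, and summing over $i$ shows $\sigma=\sum_i1/\mu_i<1$.

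Write nearby tokens as $\sqrt{1-\|w_i\|^2}\,y_i+w_i$, with $y_i$ a unit vector of $W$ and $w_i\perp W$. Then $\Phi(y,w)=\Phi(y,-w)$, so the $w$-gradient vanishes at $w=0$ for every $y$. By \eqref{eq:hess} and Cauchy--Schwarz, the $w$-Hessian at $X$ is at most
\[
\Big\|\sum_iw_i\Big\|^2-\sum_i\mu_i\|w_i\|^2\le(\sigma-1)\sum_i\mu_i\|w_i\|^2 .
\]
It is therefore negative definite near $X$, and there $\Phi(y,w)\le\Phi(y,0)\le\Phi(X)$.
\end{proof}

\begin{theorem}[Cluster Sizes]\label{thm:sizes}
\emph{(Requires: Conditions O, U; $H\ge2$.)}
\begin{enumerate}[label=(\alph*)]
\item If $\beta\ge\beta_1(H)$, the largest and smallest cluster sizes of a stable point satisfy
\[
\frac{n_{\max}}{n_{\min}}\le\frac{e^{\beta-1}}{\beta-3}.
\]
\item Partition the tokens into nonempty classes indexed by a set $I$ of $q$ heads, where $2\le q\le\beta$. If the class sizes satisfy
\[
\frac{n_{\max}}{n_{\min}}\le\frac{e^{\beta-1}}{\beta+8q},
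\]
then there is a local maximum whose sets $T_h$, $h\in I$, are the given classes.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).}
Let $h\ne k$ be active, $n_h=|T_h|$ and $i\in T_h$. By Theorem~\ref{thm:cold}, all tokens of $T_h$ have $h$-coordinate $\rho_h$. Using $e^y\ge ey$,
\[
\mu_i=G_k(r_{ik})\ge n_k\rho_ke^{\beta\rho_kr_{ik}}/r_{ik}\ge e\beta n_k\rho_k^2 .
\]
By \eqref{eq:mass}, $\mu_i\rho_h=F_h(\rho_h)\le e^\beta c_h\le e^\beta n_h\rho_h\beta/(\beta-1)$. Hence $n_k/n_h\le e^{\beta-1}/((\beta-1)\rho_k^2)$. Now apply \eqref{eq:rho}.

\textbf{Part (b).}
Let $h(i)$ be the class of token $i$. Maximize $\Psi$ over the compact set on which $r_{ik}\le1/\beta$ for all $i$ and all $k\ne h(i)$. Put $t=(q-1)/\beta\in(0,1)$. On this set,
\[
r_{i,h(i)}^2\ge1-t/\beta\ge1-t/2\ge e^{-t},
\]
and also $r_{i,h(i)}^2>1/2$. Keeping only the tokens of the same class in \eqref{eq:F} gives $G_{h(i)}(r_{i,h(i)})\ge n_{\min}e^{\beta-3t/2}$. On the other hand, for every $k\in I$,
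\[
G_k(1/\beta)\le\beta n_{\max}\Big(e+\frac{q-1}\beta e^{1/\beta}\Big)\le e\beta n_{\max}(1+t).
\]
By convexity, $(1+t)e^{3t/2}\le1+8t$ on $[0,1]$, and $\beta(1+8t)<\beta+8q$. So the hypothesis gives $G_k(1/\beta)<G_{h(i)}(r_{i,h(i)})$. By the transfer rule, a maximizer has $0<r_{ik}<1/\beta$ for all $k\ne h(i)$. It is thus a positive local maximum of $\Psi$, and Lemma~\ref{lem:lift} applies.
\end{proof}

\begin{remark}[Two consequences]\label{rem:consequences}
Any $n\ge2$ tokens can be split into two classes with size ratio at most $2$, and $e^{\beta-1}\ge2(\beta+16)$ for $\beta\ge5$. So for every $n\ge2$, $H\ge2$ and $\beta\ge5$, complete clustering fails on an open set of initial data.

Next, fix $H\geq2$ and let $n\to\infty$. Within the range $\beta\ge\beta_1(H)$, parts (a) and (b) show that the threshold for all $H^n$ assignments of tokens to heads to occur at stable points is
\[
\beta=\log n+\log\log n+1+o(1).
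\]
Assignments that use one head always occur, by Lemma~\ref{lem:lift} with $|I|=1$.
\end{remark}

\begin{theorem}[An Extra Cluster Below $\sqrt H$]\label{thm:extra}
\emph{(Requires: Conditions O, U; $H\ge256$; $n=H^2+1$.)}
For every $\beta$ in the nonempty interval $[\,2\log H+2,\ \sqrt H-2\,]$, the energy has a local maximum with at least $H+1$ clusters.
\end{theorem}

\begin{proof}
\textbf{Step 1: The constraint set.}
Let $I$ contain all heads. Assign $H$ tokens to each head, write $h(i)$ for the head of token $i$, and give the remaining token the index $0$. With $\delta=H^{-2}$, maximize $\Psi$ subject to
\[
r_{ik}\le\delta\quad(i\ne0,\ k\ne h(i)),\qquad r_{0k}\le1/\beta\quad(\text{all }k).
\]
This set is nonempty because $H^{-1/2}<1/\beta$, and each of its points has at least $H+1$ distinct rows. On it $r_{i,h(i)}\ge\rho:=1-H^{-3}$. Since $13\le\beta\le\sqrt H$, for every $k$ we have
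\begin{align}
F_k(r)&\ge H\rho e^{\beta\rho r}\ge(H-H^{-1})e^{\beta r}&&(0\le r\le1),\label{eq:lower}\\
F_k(r)&\le He^{\beta r}+H^2\delta e^\delta+\beta^{-1}e^{1/\beta}\le He^{\beta r}+2&&(0\le r\le1/\beta).\label{eq:upper}
\end{align}
By the transfer rule, a maximizer has no zero entry. In view of Lemma~\ref{lem:lift}, it remains to show that none of the upper bounds is attained.

\textbf{Step 2: The assigned tokens.}
By \eqref{eq:upper}, $G_k(\delta)\le2H^3$. By \eqref{eq:lower} and $\beta\ge2\log H+2$,
\[
G_{h(i)}(r_{i,h(i)})\ge\tfrac12He^\beta\ge\tfrac12e^2H^3>2H^3 .
\]
The transfer rule excludes $r_{ik}=\delta$.

\textbf{Step 3: The remaining token.}
Some coordinate satisfies $r_{0l}\le H^{-1/2}$, so $y:=\beta r_{0l}\le1-2/\sqrt H$. On $(0,1]$ we have $y-\log y\ge1+(1-y)^2/2$, and hence $e^y/y\ge e(1+2/H)$. By \eqref{eq:lower} and \eqref{eq:upper},
\[
G_l(r_{0l})\ge e\beta(H-H^{-1})(1+2/H)>e\beta(H+1)>\beta(eH+2)\ge G_k(1/\beta).
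\]
If $r_{0k}=1/\beta$, a small transfer from $k$ to $l$ would respect the constraints and increase $\Psi$. So this bound is not attained either.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Whether the monotone multi-head energy of \cite{Pen26} leads to a single cluster depends on how much the top eigenspaces of the heads overlap. Three common dimensions force complete clustering from almost every initial configuration (Theorem~\ref{thm:global}), and fewer do not suffice (Theorems~\ref{thm:dimone} and~\ref{thm:dimtwo}).

Orthogonal heads share no direction, and they compete for the unit norm of each token. At high temperature one head takes all the tokens (Theorem~\ref{thm:hot}). At low temperature each active head holds exactly one cluster, however many tokens there are (Theorem~\ref{thm:cold}). For large $H$ this regime begins between $\sqrt H-2$ and $\sqrt H+3$. Just below it, a token can rest stably among all the heads without committing to any (Theorem~\ref{thm:extra}).

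\section{Open Problems}\label{sec:open}

\begin{openproblem}[Intermediate temperatures]
Under Conditions O and U, we have no upper bound on the number of clusters for $\sqrt2<\beta<\beta_1(H)$. Is it always at most $H+1$? The infimum of the $\beta$ at which a second stable cluster is possible lies in $[\sqrt2,5]$, and its value is not known.
\end{openproblem}

\begin{openproblem}[Two common dimensions]
The heads of Theorem~\ref{thm:dimtwo} are indefinite. Does $\dim L=2$ force complete clustering when all heads are positive semidefinite?
\end{openproblem}

\begin{openproblem}[A separate softmax for each head]
The normalization in \eqref{eq:flow} is shared by all heads. If each head is divided by its own partition function, the flow is in general no longer a token-wise rescaling of the gradient of $\Em$, and our arguments do not apply. Does the convergence statement of Theorem~\ref{thm:global} remain true?
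\end{openproblem}

\end{document}
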